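# The Minimax Bias of Nonlinear MCMC over All Mean-Field Jump Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the nonlinear MCMC sampler of Vuckovic [1], a Markov chain makes jumps guided by the empirical measure of $N$ auxiliary chains, at the price of an $O(1/N)$ bias. We determine how much any other jump interaction could improve this rate. Uniformly over potentials, no improvement is possible: every interaction that jumps often enough has worst-case bias at least $c/N$. If the potential varies by a factor of at most $\kappa$, the least bias is $e^{-\Lambda(\kappa)N}$ up to powers of $N$, with an explicit exponent. Neither rate depends on how fast the auxiliary chains mix, unless they produce exactly independent draws.

## 1 Introduction

Bayesian predictions require samples from a posterior $\pi$, which is often too multimodal for a local Markov chain to explore. One remedy is to run auxiliary chains on an easier distribution $\eta^\star$ and let the main chain occasionally jump to their positions. The potential $G\propto\pi/\eta^\star$ is used to correct these jumps.

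Andrieu, Jasra, Doucet and Del Moral [2] draw the jumps from the whole history of one auxiliary chain, so their memory grows with time. Vuckovic [1] uses the current positions of $N$ chains instead. This fixes the memory but leaves a bias that running longer does not remove. For two particular interactions, [1] bounds this bias by $O(1/N)$.

The framework of [1] allows any interaction that is a function of the empirical measure. This paper asks how small the bias can be made within that whole class.

### 1.1 Contributions

- We prove that $1/N$ is the best rate that can hold uniformly in $G$ (Theorem 1). The lower bound allows the interaction to depend arbitrarily on the current state, on $G$ and on $N$.
- When $\sup G/\inf G\le\kappa$, we find the optimal exponential rate (Theorem 2). A small correction of the Boltzmann-Gibbs weights attains it for all $\kappa$ at once (Theorem 3).
- We show that these limits come from the mean-field form. Consulting the auxiliary chains in cyclic order gives exponentially small bias for every $G$, with the same memory (Proposition 1).

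### 1.2 Background

**Nonlinear MCMC.** The interactions used in [1] were introduced in [2]. Wasserstein propagation of chaos for general nonlinear chains is developed in [3]. These works analyze a given kernel. We know of no earlier lower bound on the stationary bias that covers all state-dependent interactions.

**Selection from Independent Samples.** The closest results concern choosing one of $N$ i.i.d. draws from $\eta^\star$ so as to approximate $\pi$ [4]. Importance resampling has error of order $1/N$, and independent Metropolis-Hastings can do much better [5]. Shin, Pang and Jun [6] and Kurennoy, Yarullin and Reid [7] show that the latter attains the minimax error $(1-1/\kappa)^N$ on the class $d\pi/d\eta^\star\le\kappa$. For fixed $N$, [7] also proves that its order of error is optimal as the weights become constant.

Those lower bounds do not apply here. Our chain may keep its current state, and this makes zero bias possible when successive batches are independent.

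**Techniques.** Unbiased estimation of an approximating polynomial is a standard way to reduce bias; see [8]. Polynomials with bounded Bernstein coefficients appear in Bernoulli factories [9] and in quantization [10]. We also use the expansion of the noise operator on a product space [11], and a bound on centered elementary symmetric polynomials of the kind found in [12].

### 1.3 Common Notation

We work on $\mathbb R^d$ and write $m(\bar y)=\frac1N\sum_i\delta_{y^i}$ and $\Psi_G(\eta)=G\eta/\eta(G)$. We use $\|\mu-\nu\|_{tv}=\sup_A|\mu(A)-\nu(A)|$, which is half the norm in [1]. The contraction coefficient of a kernel is $\operatorname{Dob}(P)=\sup_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|_{tv}$. Positive constants $c,C$ may change from line to line.

## 2 Nonlinear MCMC and Its Bias

Throughout, we fix $\varepsilon,\delta\in(0,1)$, $\gamma\in[0,1)$ and $\sigma\in(0,1/2]$.

### 2.1 Jump Interactions

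Let $G>0$ be measurable. A *problem* consists of a law $\eta^\star$ with $\eta^\star(G)<\infty$, initial laws $\eta_0,\mu_0$, and Markov kernels $Q,K$. With $\pi=\Psi_G(\eta^\star)$, we require
$$\eta^\star Q=\eta^\star,\qquad \pi K=\pi,\qquad \operatorname{Dob}(Q)\le\delta,\qquad \operatorname{Dob}(K)\le\gamma .$$

**Interacting Particle System.** An *interaction* is any measurable family of Markov kernels $J_{m(\bar y)}$. Let $\bar Y_n=(Y_n^1,\dots,Y_n^N)$ consist of independent $Q$-chains started from $\eta_0$. As in [1], a primary particle starts independently from $\mu_0$ and moves by
$$X_n\sim(1-\varepsilon)K(X_{n-1},\cdot)+\varepsilon J_{m(\bar Y_n)}(X_{n-1},\cdot).$$
All primary particles have the same law $\mu_n^N$, so we follow just one. Its *bias* is $\limsup_n\|\mu_n^N-\pi\|_{tv}$.

**Examples.** The Boltzmann-Gibbs (BG) interaction is $J_\eta(x,\cdot)=\Psi_G(\eta)$. The accept-reject (AR) interaction proposes $y\sim\eta$ and accepts it with probability $1\wedge G(y)/G(x)$.

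### 2.2 The Minimax Bias

An interaction that never moves has no bias, and we must exclude it. Let $\bar J_\eta=\mathbb E J_{m(\bar Y)}$ with $\bar Y\sim\eta^{\otimes N}$. We call $J$ *active* if
$$\operatorname{Dob}(\bar J_\eta)\le1-\sigma\qquad\text{whenever }\ \sup G\le2\eta(G)<\infty .$$
This asks the jumps to contribute to mixing only in the easy case where the target is at most twice the auxiliary law. BG is active, as is every interaction that ignores $x$. So is AR, because its mean kernel dominates $G\eta/\sup G$.

For $\kappa\in(1,\infty]$, define
$$\mathfrak B_N(\kappa)=\sup_{G:\ \sup G/\inf G\le\kappa}\ \ \inf_{J\text{ active}}\ \ \sup_{\text{problems}}\ \text{bias}.$$
Thus $J$ may be tailored to $G$, $N$ and the fixed parameters. Like BG and AR, it learns about $\eta^\star$ only through the particles.

## 3 Bias Analysis

We state the results here and prove them in the appendices.

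### 3.1 General Potentials

**Theorem 1.** *There are $c,C,N_0$, depending only on $\varepsilon,\gamma,\delta,\sigma$, such that for all $N\ge N_0$ and $\kappa\in[N^3,\infty]$,*
$$\frac cN\le\mathfrak B_N(\kappa)\le\frac CN .$$

Some remarks are in order.

- The upper bound is the rate stated for AR in [1]. The new part is that no interaction does better.
- The range $\kappa\ge N^3$ is the usual one in high dimension. For product distributions, $\kappa$ is exponential in $d$ or infinite.
- If $\delta=0$ were allowed, AR would be unbiased. Any positive $\delta$ restores the rate $1/N$, even when $K$ samples $\pi$ exactly.
- The hard problems in Theorems 1 and 2 have at most three atoms. If $J$ chooses among $x,y^1,\dots,y^N$ using only their potentials, they can be given positive densities. Partition $\mathbb R^d$ into cells on which $G$ is constant, and replace each atom by a positive density on its cell. The cell labels then follow the atomic dynamics, so the bias does not decrease.

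### 3.2 Potentials with Bounded Ratio

For $1<\kappa<\infty$ and $s\in[0,1]$, put
$$L(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad I(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s).$$
Let $\alpha$ be the largest $s\in[0,1]$ with $I(s)\le sL(\kappa)$, and define
$$\Lambda(\kappa)=\alpha L(\kappa).$$

**Theorem 2.** *Fix $\kappa\in(1,\infty)$. There are $c,C$ such that, for all large $N$,*
$$cN^{-5}e^{-\Lambda(\kappa)N}\le\mathfrak B_N(\kappa)\le N^Ce^{-\Lambda(\kappa)N}.$$

The upper bound is attained without knowing $\kappa$ or the scale of $G$.

**Theorem 3.** *There is an explicit interaction $J_{m(\bar y)}(x,\cdot)=\sum_iw_i\delta_{y^i}$ whose weights depend only on $N$ and the ratios $G(y^i)/G(y^j)$, with the following properties. If $\sup G/\inf G\le\kappa<\infty$ and $N\ge N_0(\kappa)$, then for some $C=C(\kappa)$:*

1. *Each $w_i$ is within a factor $1\pm C/N$ of the BG weight $G(y^i)/\sum_jG(y^j)$.*
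2. *For every $\eta$, we have $\|\bar J_\eta(x,\cdot)-\Psi_G(\eta)\|_{tv}\le N^Ce^{-\Lambda(\kappa)N}$.*
3. *For arbitrary $K,Q$, the same bound holds for $\sup_n\|\mu_n^N-\mu_n\|_{tv}$, where $\mu_n=(1-\varepsilon)\mu_{n-1}K+\varepsilon\Psi_G(\eta_0Q^n)$ is the BG mean-field flow.*

We note three features of the exponent.

- It does not depend on $\varepsilon,\gamma,\delta$ or $\sigma$.
- It changes form at $\kappa=9$. For $\kappa\le9$ we have $\alpha=1$, which gives the Chebyshev rate $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^N$. As $\kappa\to\infty$, the expansion $I(s)\sim s^2/2$ gives $\Lambda(\kappa)\sim8/\kappa$.
- Part 2 improves the rate $(1-1/\kappa)^N$ of [6, 7] on our smaller class of potentials. Indeed, $I(s)\le s^2$ gives $\Lambda\ge\min(L,L^2)>2\log\cosh(L/2)=\log\frac\kappa{\kappa-1}$. At $\kappa=9$, the rate $(8/9)^N$ becomes $2^{-N}$ up to powers of $N$.

### 3.3 Beyond the Mean-Field Class

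The *cyclic* AR sampler proposes $Y_n^i$ with $i\equiv n\pmod N$. It uses particle labels and time, so it is not an interaction in our sense. Spacing out correlated proposals is an old idea, used in J-walking [13] and multilevel MCMC [14].

**Proposition 1.** *Let $h=(1-\varepsilon)(1-\gamma)$. For every $G$ and every problem, AR has bias at most $\varepsilon^2/(h^2N)$, and cyclic AR has bias at most $\varepsilon\delta^N/h$.*

### 3.4 Outline of the Lower Bounds

Consider two states, and let $p$ be the auxiliary mass of one of them. Let $W(p)$ be the sum of the mean jump probabilities between them. To first order in the auxiliary autocorrelation, the bias contains a multiple of $WW'/N$. Small bias therefore forces $W$ to be almost constant.

For general potentials, both states may be so rare under $\eta^\star$ that no particle visits them. Then $W$ must be nearly zero, whereas activity keeps it away from zero when the states are common. This gives Theorem 1.

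For bounded ratios, a nearly constant $W$ yields a polynomial with bounded Bernstein coefficients that approximates a rational function of $p$. The best rate for such an approximation is $\Lambda(\kappa)$.

## 4 Conclusion

Within the mean-field class, the $1/N$ bias of [1] is optimal for general potentials, and it improves to $e^{-\Lambda(\kappa)N}$, up to powers of $N$, for potentials of bounded ratio. These are worst-case statements, and the hard problem may depend on $J$ and $N$. We have not determined the power of $N$ in Theorem 2, or the rate when $\kappa$ grows more slowly than $N^3$.

## A Notation & Classical Facts

**Polynomials.** Let $P$ have degree at most $n$, with $|P|\le1$ on $[-1,1]$. The inequalities of A. and V. Markov [15] give
$$\sup_{[-1,1]}|P'|\le n^2,\qquad |P^{(j)}(0)|\le n^j. \tag{1}$$
By the first of these, a polynomial of degree at most $n$ on $[0,1]$ has at least half its maximum modulus on some interval of length $1/(4n^2)$. Evaluating at the midpoint of that interval gives
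$$\sup_{[0,1]}|P|\le32n^2\sup_{p\in[0,1]}p(1-p)|P(p)|. \tag{2}$$
For complex $\vartheta$ and $q=(1+\cos\vartheta)/2$, we also have the elementary identities
$$|q|+|1-q|=\cosh(\operatorname{Im}\vartheta),\qquad I(s)=\sup_{y\ge0}(sy-\log\cosh y). \tag{3}$$

**Binomial Expansions.** Fix $p\in(0,1)$. The norm $\|\cdot\|$ and inner product below are those of $L^2(\mathrm{Bin}(N,p))$. Let $e_j$ be the normalized $j$th elementary symmetric polynomial in $N$ standardized Bernoulli$(p)$ variables, viewed as a function of their number of ones. Then $e_0,\dots,e_N$ is an orthonormal basis, with $e_0=1$ and $e_1(k)=(k-Np)/\sqrt{Np(1-p)}$.

For $g:\{0,\dots,N\}\to\mathbb R$, let $\hat g_j=\langle g,e_j\rangle$, and let $\bar g(q)$ be the polynomial giving the mean of $g$ under $\mathrm{Bin}(N,q)$. Expanding the likelihood ratio gives
$$\bar g\Big(p+z\sqrt{p(1-p)/N}\Big)=\sum_{j=0}^N\hat g_j\binom Nj^{1/2}N^{-j/2}z^j. \tag{4}$$
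In particular, $\hat g_1=\sqrt{p(1-p)/N}\,\bar g'(p)$.

## B Reduction to Two States

### B.1 The Two-State Model

Take $u,v:\{0,\dots,N\}\to[0,1]$, $f\in[0,1]$ and $t\in[0,1)$. Run $N$ independent stationary bits. At each step, each bit is kept with probability $t$ and otherwise redrawn from Bernoulli$(p)$. Let $S_n$ be their sum.

A further bit $\xi_n$ is redrawn from Bernoulli$(f)$ with probability $1-\varepsilon$. Otherwise it moves from $0$ to $1$ with probability $u(S_n)$, and from $1$ to $0$ with probability $v(S_n)$. Define
$$B(t)=\lim_n\mathbb P(\xi_n=1)-f,\qquad \ell=1-u-v,\qquad b=u-f(u+v).$$
Note that $|\ell|,|b|\le1$. Define operators by $He_0=0$, $He_j=t^{j/2}e_j$ for $j\ge1$, and $Ag=H(\ell Hg)$. Then $\|A\|\le t$.

**Lemma 1.** *The limit $B=B(t)$ exists, and*
$$(1-\varepsilon\hat\ell_0)B=\varepsilon\hat b_0+\varepsilon^2\big\langle H\ell,(\mathrm{Id}-\varepsilon A)^{-1}H(b+B\ell)\big\rangle. \tag{5}$$
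*If $0<\beta\le1/2$ and $|B(t)|\le\beta$ on $[0,\delta]$, then with $C=C(\varepsilon,\delta)$,*
$$|\hat b_0|\le C\beta,\qquad|\hat\ell_1\hat b_1|\le C\beta\log^2(1/\beta). \tag{6}$$

*Proof.* The chain $S_n$ is reversible, with transition operator $\mathcal Te_j=t^je_j$. Given $S_{n-1}$, the variables $S_n$ and $\xi_{n-1}$ are independent. Hence $D_n(k)=\mathbb P(\xi_n=1\mid S_n=k)-f$ satisfies
$$D_n=\varepsilon(b+\ell\,\mathcal TD_{n-1}).$$
This recursion is a contraction, so $D_n$ converges to its fixed point $D$, and $B=\hat D_0$. Since $\mathcal TD=B+H^2D$, taking the mean and applying $H$ give, respectively,
$$B=\varepsilon\hat b_0+\varepsilon B\hat\ell_0+\varepsilon\langle H\ell,HD\rangle,\qquad HD=\varepsilon H(b+B\ell)+\varepsilon AHD.$$
Eliminating $HD$ proves (5). Setting $t=0$ gives the first bound in (6).

Next, $B(t)=\sum_{k\ge0}\varepsilon^{k+1}\langle(\ell\mathcal T)^kb,1\rangle$, and $\|\mathcal T\|\le1$ for complex $|t|\le1$. So $B$ is analytic and bounded by $\varepsilon/(1-\varepsilon)$ on the unit disc. Its Taylor polynomial of degree $\lceil\log_2(1/\beta)\rceil$ is therefore bounded by $C\beta$ on $[0,\delta\wedge\frac12]$. By (1), $|B'(0)|\le C\beta\log^2(1/\beta)$. Differentiating (5) at zero gives
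$$(1-\varepsilon\hat\ell_0)B'(0)=\varepsilon^2\hat\ell_1\big(\hat b_1+B(0)\hat\ell_1\big),$$
and the second bound follows from $|\hat\ell_1|\le1$. ∎

Write $U=\bar u$ and $W=\bar u+\bar v$. In our applications, $u,v$ stay fixed as $p$ varies, and $f$ is a smooth function of $p$. With $R=U-fW$, formula (4) gives
$$\hat b_0=R(p),\qquad\hat\ell_1\hat b_1=-\frac{p(1-p)}N\,W'\,(f'W+R'). \tag{7}$$

### B.2 The Hard Problems

Fix distinct points $x_0,x_1,x_\star$ and put $E=\{x_0,x_1\}$. For a law $\nu$ on $\{x_0,x_\star\}$ and $t\in[0,\delta]$, let
$$\eta^\star=p\delta_{x_1}+(1-p)\nu,\qquad K(x,\cdot)=\pi,\qquad Q(y,\cdot)=(1-t)\eta^\star+t\begin{cases}\delta_{x_1},&y=x_1,\\ \nu,&y\ne x_1.\end{cases}$$
With $\eta_0=\eta^\star$ and $\mu_0=\pi$, this is a problem in the sense of Section 2.

Given an interaction $J$, place $k$ particles at $x_1$ and draw the others independently from $\nu$. Let $u(k)$ and $v(k)$ be the resulting means of $J_{m(\bar Y)}(x_0,\{x_1\})$ and $J_{m(\bar Y)}(x_1,\{x_0\})$. Set $f=\pi(x_1)/\pi(E)$. These data define a two-state model, in which
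$$W(p)=\bar J_{\eta^\star}(x_0,\{x_1\})+\bar J_{\eta^\star}(x_1,\{x_0\}). \tag{8}$$

**Lemma 2.** *Let $\beta_0$ be the bias of $J$ on this problem plus $\pi(x_\star)$. Then $|B(t)|\le C\beta_0$. If $J$ is active and $\sup G\le2\eta^\star(G)$, then $W(p)\ge\sigma-C\beta_0$. Here $C=C(\varepsilon)$.*

*Proof.* We have $\limsup_n\mathbb P(X_n\notin E)\le\beta_0$. Define a process $\xi$ on $E$ using the same auxiliary particles and jump times as $X$. At a $K$-step it is drawn from $\pi(\cdot\mid E)$. At a jump it follows $J$, but stays put whenever $J$ would leave $E$. Given all the indicators $1\{Y_n^i=x_1\}$, the remaining positions are independent with law $\nu$. Hence $\xi$ is the two-state model.

Couple the processes so that they agree after a $K$-step whenever $X_n\in E$. When they agree before a jump, use the same draw from $J$ for both. Then
$$\mathbb P(\xi_n\ne X_n)\le\mathbb P(X_n\notin E)+\varepsilon\,\mathbb P(\xi_{n-1}\ne X_{n-1}).$$
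Together with $|f-\pi(x_1)|\le\pi(x_\star)$, this proves the first claim.

For the second, let $\omega=\min_{x\in E}\bar J_{\eta^\star}(x,E^c)$. Considering a $K$-step followed by a jump shows that $\beta_0\ge\varepsilon(1-\varepsilon)(\omega-\pi(x_\star))$, so $\omega\le C\beta_0$. The common mass of $\bar J_{\eta^\star}(x_0,\cdot)$ and $\bar J_{\eta^\star}(x_1,\cdot)$ is at least $\sigma$ by activity, and at most $W(p)+\omega$ by (8). ∎

## C General Potentials

### C.1 A Smoothing Estimate

Lemma 1 alone would lose a factor $\log^2N$ in Theorem 1. The next estimate lets us remove it.

**Lemma 3.** *Let $t\le1/200$ and $\|g\|\le2$. Suppose that $|\bar g(q)|\le\tau$ whenever $|q-p|\le\sqrt{\log N/N}$. For $N$ above an absolute constant,*
$$\|Hg\|\le CN^{1/16}(\tau+1/N).$$

*Proof.* Write (4) as $\sum_jF_jz^j$, so that $|F_j|\le2/\sqrt{j!}$. Put $k=\lceil\log N\rceil$ and $\rho=\sqrt k/5$. The hypothesis covers $z\in[-\rho,\rho]$. There, the terms with $j>k$ contribute at most
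$$2\sum_{j>k}(e\rho^2/j)^{j/2}\le2\sum_{j>k}3^{-j}\le1/N.$$
Applying (1) to the remaining polynomial gives $|F_j|\le(\tau+1/N)(k/\rho)^j/j!$ for $j\le k$. For these $j$ we have $\binom NjN^{-j}\ge1/(2\,j!)$, and so
$$\hat g_j^2\le2(\tau+1/N)^2(25k)^j/j!.$$
Consequently $\|Hg\|^2\le2(\tau+1/N)^2e^{25tk}+4t^k\le CN^{1/8}(\tau+1/N)^2$. ∎

### C.2 Proof of the Lower Bound in Theorem 1

Let $G=1$ on $E$ and $G=N^{-3}$ elsewhere. Suppose that an active $J$ has bias at most $\theta/N$ on every problem. We derive a contradiction for a small fixed $\theta\in(0,1)$ and all sufficiently large $N$. The constants $c,C$ do not depend on $\theta$ or $J$.

**Step 1: a rough derivative bound.** For $a\in[N^{-3/2},1/4]$, use the problems of Appendix B.2 with
$$\zeta=\frac a{1-a},\qquad\nu=\zeta\delta_{x_0}+(1-\zeta)\delta_{x_\star},\qquad p\in[a/4,2a].$$
Here $f(p)=p/(p+\zeta(1-p))$, so $c/a\le f'\le C/a$ and $|f''|\le C/a^2$. Also $\pi(x_\star)\le4N^{-3/2}\le\theta/N$. Lemmas 1 and 2 give, for $t\in[0,\delta]$,
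$$|B(t)|+|R(p)|\le C\theta/N,\qquad|\hat\ell_1\hat b_1|\le C\log^2N/N. \tag{9}$$

By (4), the first derivatives of $U$ and $W$ are $O(\sqrt{N/a})$ and their second derivatives are $O(N/a)$. Hence $|R''|\le CN/a^2$. Taylor's formula with increment $a\sqrt\theta/N$ now gives $|R'|\le C\sqrt\theta/a$ on $[a/2,3a/2]$.

For small $\theta$, it follows that $f'W+R'\ge c/a$ at every point of this interval where $W\ge\sigma/8$. By (7) and (9),
$$|W'(p)|\le C\log^2N\qquad\text{if }p\in[a/2,3a/2]\text{ and }W(p)\ge\sigma/8. \tag{10}$$

**Step 2: the jump rate must vary.** Let $\mathsf W(a_0,a_1)$ be the right side of (8) when $\eta^\star$ gives masses $a_0,a_1,1-a_0-a_1$ to $x_0,x_1,x_\star$. This is a polynomial, and $W(p)=\mathsf W(\zeta(1-p),p)$. Exchanging $x_0$ and $x_1$ shows that all our estimates also hold for $\widetilde W(p)=\mathsf W(p,\zeta(1-p))$. With $w(a)=\mathsf W(a,a)$, we have
$$W(a)=\widetilde W(a)=w(a),\qquad W'(a)+\widetilde W'(a)=(1-\zeta)w'(a),\qquad 1-\zeta\ge\tfrac23. \tag{11}$$

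Lemma 2 gives $w(1/4)\ge\sigma/2$. Now take $a=N^{-3/2}$. With probability $1-O(N^{-1/2})$, all particles are at $x_\star$. Thus $U$ and $W$ vary by $O(N^{-1/2})$ on $[a,2a]$. Comparing $R(a)$ with $R(2a)$ gives
$$\big(f(2a)-f(a)\big)W(a)=O(N^{-1/2}).$$
Since $f(2a)-f(a)\ge c$, we obtain $w(N^{-3/2})=O(N^{-1/2})$.

Let $a_*$ be the largest point of $[N^{-3/2},1/4]$ at which $w=\sigma/4$. Then $w\ge\sigma/4$ on $[a_*,1/4]$. Before $a_*$, the function $w$ must climb from $\sigma/8$ to $\sigma/4$, and (10) and (11) bound its slope during that climb. Hence $a_*\ge c/\log^2N$.

**Step 3: a sharp derivative bound.** Fix $a\in[a_*,1/4]$, and take $p=a$ and $t=\delta\wedge\frac1{200}$. The notation $\tilde O$ hides fixed powers of $\log N$, uniformly in $a$ and $J$. By (10) and continuity, $W\ge\sigma/8$ and $W'=\tilde O(1)$ throughout the window $|q-a|\le\sqrt{\log N/N}$. Put
$$r=f'(a)W(a)\sqrt{a(1-a)/N}=\tilde O(N^{-1/2}).$$
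The functions $g_1=\ell-\hat\ell_0$, $g_2=g_1e_1$ and $g_3=b-re_1$ have norm at most $2$. On the window,
$$\begin{aligned}
\bar g_1(q)&=W(a)-W(q)=\tilde O(N^{-1/2}),\\
\bar g_2(q)&=\frac{N(q-a)\bar g_1(q)-q(1-q)W'(q)}{\sqrt{Na(1-a)}}=\tilde O(N^{-1/2}),\\
\bar g_3(q)&=R(q)+\big(f(q)-f(a)\big)W(q)-f'(a)W(a)(q-a)=\tilde O(N^{-1}).
\end{aligned}$$
The second line uses $\mathbb E[(S-Nq)g(S)]=q(1-q)\bar g'(q)$ for $S\sim\mathrm{Bin}(N,q)$. Lemma 3 gives
$$\|H\ell\|+\|Hg_2\|=\tilde O(N^{-7/16}),\qquad\|Hb-\sqrt t\,re_1\|=\tilde O(N^{-15/16}).$$
Since $Ae_1=t\hat\ell_0e_1+\sqrt t\,Hg_2$, it follows that, in norm,
$$(\mathrm{Id}-\varepsilon A)^{-1}Hb=\frac{\sqrt t\,r}{1-\varepsilon t\hat\ell_0}\,e_1+\tilde O(N^{-15/16}).$$
Insert this into (5). By (9), the terms containing $B$ or $\hat b_0$ are $O(\theta/N)$. Therefore
$$|r\hat\ell_1|\le C\theta/N+\tilde O(N^{-11/8}).$$
On the other hand, $|r\hat\ell_1|=a(1-a)f'(a)W(a)|W'(a)|/N\ge c|W'(a)|/N$.

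The same argument applies to $\widetilde W$. By (11), $|w'|\le C\theta+o(1)$ uniformly on $[a_*,1/4]$. Integrating gives
$$\sigma/4\le w(1/4)-w(a_*)\le C\theta+o(1),$$
which is false for small $\theta$ and large $N$. ∎

### C.3 Proof of Proposition 1 and the Upper Bound in Theorem 1

The proof of [1, Theorem 3] averages over $\bar Y_n$ as though it were independent of $X_{n-1}$. Their dependence is what causes the bias of AR, so we give a direct argument.

Let $Z_n$ be the proposal at time $n$, and let $d_n=\|\mathrm{Law}(X_{n-1},Z_n)-\mu_{n-1}^N\otimes\eta^\star\|_{tv}$. The kernel $(1-\varepsilon)K+\varepsilon J^{AR}_{\eta^\star}$ preserves $\pi$ and has contraction coefficient at most $1-h$. Thus
$$\|\mu_n^N-\pi\|_{tv}\le\varepsilon d_n+(1-h)\|\mu_{n-1}^N-\pi\|_{tv},$$
and the bias is at most $(\varepsilon/h)\limsup_nd_n$.

For cyclic AR and $n>N$, the chain $i$ consulted at time $n$ has not been consulted since time $n-N$. Given $X_{n-1}$ and $Y^i_{n-N}$, the proposal has law $Q^N(Y^i_{n-N},\cdot)$. Hence $d_n\le\delta^N$.

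For ordinary AR, condition on the uniform index $i$ chosen at time $n$. Construct $X'$ by replacing the whole $i$th auxiliary chain with an independent copy. Use the same initial state, jump times, indices and acceptance variables, and couple the $K$-steps maximally. Then
$$\mathbb P(X_k\ne X_k')\le\varepsilon/N+(1-h)\mathbb P(X_{k-1}\ne X'_{k-1})\qquad(k<n).$$
The variable $X'_{n-1}$ has law $\mu_{n-1}^N$ and is independent of $Y_n^i$. Hence $d_n\le\varepsilon/(hN)+\delta^n$. ∎

## D Potentials with Bounded Ratio

In this appendix, $L=L(\kappa)$, $\Lambda=\Lambda(\kappa)$, and constants may depend on $\kappa$. For $0<g_-<g_+$, the Poisson kernel expansion reads
$$\frac1{\frac{g_++g_-}2+\frac{g_+-g_-}2\cos\vartheta}=\frac1{\sqrt{g_-g_+}}\sum_{j\in\mathbb Z}(-1)^je^{-|j|L(g_+/g_-)}e^{\mathrm ij\vartheta}. \tag{12}$$

### D.1 Proof of the Lower Bound in Theorem 2

Let $G(x_1)=\kappa$ and $G=1$ elsewhere. Use the problems of Appendix B.2 with $\nu=\delta_{x_0}$ and $p\in(0,1)$. Then
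$$f(p)=\frac{\kappa p}{1+(\kappa-1)p},\qquad f'\ge1/\kappa.$$
For an active $J$, let $\beta$ be the larger of its worst-case bias and $e^{-2\Lambda N}$. It suffices to prove $\beta\ge cN^{-5}e^{-\Lambda N}$, so we may assume $\beta\le N^{-5}$.

By Lemmas 1 and 2, $|R|\le C\beta$ and $|\hat\ell_1\hat b_1|\le CN^2\beta$ for all $p$. Since $(1+(\kappa-1)p)R$ is a polynomial of degree at most $N+1$, (1) gives $|R'|\le CN^2\beta$. Also $|W'|\le2N$. Hence (7) yields $p(1-p)|WW'|\le CN^3\beta$, and (2) yields $|(W^2)'|\le CN^5\beta$.

Lemma 2 gives $w:=W(1/2)\ge\sigma/2$. Therefore $|W-w|\le|W^2-w^2|/w\le CN^5\beta$, and
$$\sup_{[0,1]}|U-wf|\le CN^5\beta. \tag{13}$$

Substitute $p=(1+\cos\vartheta)/2$ and compare the $j$th Fourier coefficients, for $j\ge1$. By (12), that of $f$ has modulus $\frac{\sqrt\kappa}{\kappa-1}e^{-jL}$. That of $U$ vanishes for $j>N$. Since $0\le u\le1$, (3) gives $|U|\le\cosh^N(\operatorname{Im}\vartheta)$. Shifting the contour therefore bounds the coefficient of $U$ by $e^{-NI(j/N)}$ for $j\le N$.

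If $\alpha=1$, taking $j=N+1$ shows that the left side of (13) is at least $ce^{-\Lambda N}$.

If $\alpha<1$, then $I(\alpha)=\alpha L$, and strict convexity gives $I'(\alpha)>L$. Moreover,
$$NI(j/N)-jL\ge(I'(\alpha)-L)(j-\alpha N).$$
Take $j=\lceil\alpha N\rceil+j_1$, with $j_1$ a sufficiently large constant. The coefficient of $U$ is then at most half that of $wf$ in modulus. So the left side of (13) is again at least $ce^{-\Lambda N}$. ∎

### D.2 Estimating a Reciprocal Mean

Let $N\ge6$, $k=N-2$ and $M=N-4$. Let $T_j$ be the Chebyshev polynomials. For $j\le M$, let $\widetilde T_j$ be the symmetric polynomial in $M$ variables, affine in each, with $\widetilde T_j(x,\dots,x)=T_j(x)$. At i.i.d. arguments of mean $x$, its expectation is $T_j(x)$.

We define $V(g_1,\dots,g_k)$ for positive inputs with minimum $g_-$ and maximum $g_+$. Put
$$\Phi(z)=\frac1{k(k-1)}\left[\frac{k(k+1)}z-\frac{(k+1)(g_-+g_+)}{z^2}+\frac{2g_-g_+}{z^3}\right].$$
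If $g_-=g_+$, set $V=\Phi(g_-)=1/g_-$. Otherwise:

1. Let $z(x)$ be the increasing affine map from $[-1,1]$ onto $[g_-,g_+]$, and expand $\Phi(z(x))=\sum_{j\ge0}c_jT_j(x)$.
2. Delete one minimum and one maximum, and write the remaining inputs as $z(x_1),\dots,z(x_M)$.
3. Put $\phi(j)=MI(j/M)-jL(g_+/g_-)$. Let $j_*$ be the largest integer in $[0,M]$ with $\phi(j_*)\le-5\log M$, or $0$ if there is none.
4. Set $V=\sum_{j\le j_*}c_j\widetilde T_j(x_1,\dots,x_M)$.

The function $V$ is symmetric and homogeneous of degree $-1$. Its definition does not involve $\kappa$.

**Lemma 4.** *Let $x\in[-1,1]^M$ have average $\bar x$. Then*
$$|\widetilde T_j(x)|\le(M+1)e^{MI(j/M)}\quad(j\le M),\qquad|\widetilde T_j(x)-T_j(\bar x)|\le\frac{2ej^4}M\quad(4ej^4\le M).$$

*Proof.* For the first bound it suffices to consider vertices of the cube. Let $a_i$ be the value at a vertex with $i$ positive coordinates. Then $T_j(2q-1)=\sum_ia_i\binom Miq^i(1-q)^{M-i}$. By (3), the left side has modulus at most $e^{MI(j/M)}(|q|+|1-q|)^M$ for every complex $q$. Substituting $q=\zeta/(1+\zeta)$ gives
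$$\Big|\sum_ia_i\binom Mi\zeta^i\Big|\le e^{MI(j/M)}(1+|\zeta|)^M.$$
For $0<i<M$, apply Cauchy's estimate on $|\zeta|=i/(M-i)$, and use that $\mathrm{Bin}(M,i/M)$ gives mass at least $1/(M+1)$ to its mode $i$. For $i\in\{0,M\}$ we have $|a_i|=1$.

For the second bound, put $y_i=x_i-\bar x$, and let $\mathsf s_r$ be the elementary symmetric polynomials. Then
$$\widetilde T_j(x)=\sum_{r=0}^j\frac{T_j^{(r)}(\bar x)}{r!}\,\frac{\mathsf s_r(y)}{\binom Mr}.$$
Since $\sum_iy_i=0$ and $\sum_iy_i^2\le M$, we have $\mathsf s_1(y)=0$ and $|\prod_i(1+\zeta y_i)|\le e^{M|\zeta|^2/2}$. Cauchy's estimate on $|\zeta|^2=r/M$ gives $|\mathsf s_r(y)|\le(eM/r)^{r/2}$.

Now use $\binom Mr\ge(M/r)^r$, $r!\ge r^{r/2}$, and $|T_j^{(r)}|\le j^{2r}$, which follows by iterating (1). The terms with $r\ge2$ total at most $\sum_{r\ge2}(j^2\sqrt{e/M})^r\le2ej^4/M$. ∎

**Lemma 5.** *Let $N\ge N_0(\kappa)$. For inputs in $[1,\kappa]$ with average $\bar g$, we have $|V-1/\bar g|\le C/N$. If the inputs are i.i.d. in $[1,\kappa]$ with mean $Z$, then $|\mathbb EV-1/Z|\le N^Ce^{-\Lambda N}$.*

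*Proof.* The first claim is immediate when $g_-=g_+$. Otherwise, taking the square and cube of (12) gives
$$|c_j|\le C(1+j)^2e^{-jL(g_+/g_-)},\qquad L(g_+/g_-)\ge L. \tag{14}$$
Let $j_0=\lfloor(M/(4e))^{1/4}\rfloor$. Since $I(s)\le s^2$, we have $\phi(j_0)\le1-j_0L\le-5\log M$ for large $M$. So $j_*\ge j_0$, and convexity gives $\phi\le-5\log M$ on $[j_0,j_*]$. By Lemma 4 and (14),
$$|V-\Phi(z(\bar x))|\le\sum_{j\le j_0}|c_j|\frac{2ej^4}M+C\sum_{j_0<j\le j_*}\frac{(1+j)^2(M+1)}{M^5}+\sum_{j>j_0}|c_j|\le\frac CN.$$
Also $\Phi(z)=1/z+O(1/N)$ on $[1,\kappa]$, and $z(\bar x)=\bar g+O(1/N)$. This proves the first claim.

For the second, write the inputs as $\mathsf q(\omega_i)$, where $\mathsf q$ is their quantile function and the $\omega_i$ are independent uniform variables. The minimum $s$ and maximum $t$ of the $\omega_i$ have joint density $k(k-1)(t-s)^{k-2}$. Given $(s,t)$, we have $g_-=\mathsf q(s)$ and $g_+=\mathsf q(t)$. The other inputs are conditionally i.i.d., with mean $z_{st}=(t-s)^{-1}\int_s^t\mathsf q$.

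Let $F(s,t)=(t-s)^{k+1}/\int_s^t\mathsf q$. Direct differentiation gives, almost everywhere,
$$-\partial_s\partial_tF=k(k-1)(t-s)^{k-2}\,\Phi(z_{st}).$$
The function $F$ is Lipschitz in $t$, the expression for $\partial_tF$ is Lipschitz in $s$, and both vanish on the diagonal. Integrating first in $s$ and then in $t$ yields the exact identity
$$\mathbb E\,\Phi(z_{st})=F(0,1)=1/Z.$$

It remains to bound the truncation error. The convex function $\psi(y)=I(y)-yL$ has $\psi(\alpha/2)<0$ and $\psi(\alpha)\le0$. Hence $\phi(j)\le M\psi(j/M)\le-c(\alpha M-j)$ for $\alpha M/2\le j\le\alpha M$. It follows that $j_*\ge\alpha M-C\log M$. By (14),
$$\big|\mathbb E[V\mid s,t]-\Phi(z_{st})\big|\le\sum_{j>j_*}|c_j|\le N^Ce^{-\Lambda N}.$$
When $g_-=g_+$ the left side is zero. Averaging over $(s,t)$ completes the proof. ∎

### D.3 Proof of Theorem 3 and the Upper Bound in Theorem 2

Put $g_i=G(y^i)$. Let $V_{ij}$ be $V$ evaluated at the $N-2$ values other than $g_i$ and $g_j$. Define
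$$w_i=\frac1N+\frac1{N(N-1)}\sum_{j\ne i}(g_i-g_j)V_{ij}.$$
If any $w_i$ is negative, use the BG weights instead. Since $V_{ij}=V_{ji}$, the weights sum to one. The rule is symmetric in the particles and invariant under rescaling $G$, so we may assume $1\le G\le\kappa$.

Let $\bar g$ be the average of all $N$ values. Lemma 5 gives $V_{ij}=1/\bar g+O(1/N)$ uniformly, and hence
$$Nw_i=g_i/\bar g+O(1/N).$$
As $g_i/\bar g\ge1/\kappa$, the weights are always positive once $N\ge N_0(\kappa)$. This proves part 1.

Now let the particles be i.i.d. from $\eta$, and put $Z=\eta(G)$. The variable $V_{1j}$ is independent of $(Y^1,Y^j)$, so
$$\mathbb E[Nw_1\mid Y^1=y]=1+(G(y)-Z)\,\mathbb EV=\frac{G(y)}Z+(G(y)-Z)\Big(\mathbb EV-\frac1Z\Big).$$
By symmetry, this is the density of $\bar J_\eta(x,\cdot)$ with respect to $\eta$. Lemma 5 proves part 2.

The jump does not depend on $x$, and $\bar Y_n\sim\eta_n^{\otimes N}$ with $\eta_n=\eta_0Q^n$. Therefore
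$$\mu_n^N-\mu_n=(1-\varepsilon)(\mu_{n-1}^N-\mu_{n-1})K+\varepsilon\big(\bar J_{\eta_n}(x,\cdot)-\Psi_G(\eta_n)\big),$$
and part 3 follows by induction.

Finally, this interaction is active because it ignores $x$. On every problem $\eta_n\to\eta^\star$ in total variation, so $\Psi_G(\eta_n)\to\pi$ and $\mu_n\to\pi$. Part 3 therefore gives the upper bound in Theorem 2. ∎
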